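\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{dfn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}

\begin{document}
\title{Counting Shares: A Short Analysis of the\\ Descending Price Auction for Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a market with $m$ goods and $m$ unit-demand buyers who have quasi-linear utilities and non-negative real valuations. Su, Abernethy, Schoenebeck and Subramanian showed that their skewed-set descending price auction reaches the maximum market-clearing price vector (MCP) within $m^2$ rounds and can be run in $O(m^4)$ time. We give a short proof of this theorem. Each good is cut into $m$ shares, and each buyer may hold up to $m+1$ shares. Every round then allows one more of the $m^2$ shares to be sold, which gives both bounds, and the maximality of the final prices follows from a pigeonhole count. The only result used without proof is Hall's marriage theorem.
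\end{abstract}

\section{Introduction}\label{sec:intro}

An advertising platform with several different slots, facing advertisers who want one slot each, runs a matching market. Such a market usually has many vectors of \emph{market-clearing prices} (MCPs), at which every buyer can be given a good that she likes best. Buyers are best off at the minimum MCP, which the ascending auction of Demange, Gale and Sotomayor (DGS) computes \cite{DGS}. For given valuations, the seller earns the most at the maximum MCP.

Su, Abernethy, Schoenebeck and Subramanian \cite{SASS} designed a descending auction for the maximum MCP. In each round it lowers the prices of one under-demanded set of goods, called the \emph{maximally skewed set}. Their main result is that the auction returns the maximum MCP exactly, takes at most $m^2$ rounds with $m$ goods and $m$ buyers, and has a strongly polynomial $O(m^4)$ implementation \cite[Theorem~2, Section~5.2 and Theorem~3]{SASS}.

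Their proof has five components. An uncrossing argument shows that the maximally skewed set is unique. The maximum MCP is characterized with the help of a dummy good. An induction over rounds and sets of buyers verifies the characterization. A four-case analysis shows that the skewness decreases. Finally, a three-color update procedure, built on the Hopcroft--Karp algorithm, gives the run time.

\subsection{Our contribution}

We prove the same result (Theorem~\ref{thm:main}) from one invariant. We cut each good into $m$ shares and hand them to buyers who prefer that good. A buyer holds at most $m+1$ shares, and exactly $m+1$ if her payoff is positive. The mismatch between $m$ and $m+1$ does three jobs.
\begin{itemize}
\item \emph{It selects the set.} When no further share can be sold, the obstruction is the maximally skewed set.
\item \emph{It forces progress.} The number of unsold shares determines how many buyers the obstruction involves. A round brings in a new buyer, so another share can be sold. There are only $m^2$ shares.
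\item \emph{It certifies maximality.} If some MCP were higher on exactly $k\ge1$ goods, then $k$ buyers would hold $k(m+1)$ shares of those goods, which have only $km$ shares.
\end{itemize}

The shortest other proof that we can assemble from the literature has two parts. One is the analysis of the Hungarian method. There a round need not enlarge the matching, so progress is measured on two levels. The other is a DGS-style induction showing that no round overshoots an MCP, which rests on a strict Hall-type inequality for the subsets of the chosen set. With shares, every round enlarges the allocation, and a count at a single price vector replaces the second part. The price of this saving is the arithmetic in Lemma~\ref{lem:weight}.

The auction and its sequence of prices are those of \cite{SASS}. For the run time we replace their coloring subroutine by a breadth-first search, and we make no claim about that subroutine.

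\section{Related Work}\label{sec:related}

Shapley and Shubik \cite{SS} proved that MCPs exist and form a lattice. After the DGS auction \cite{DGS}, Mo, Tsai and Lin \cite{MTL} and Sankaran \cite{Sankaran} chose the over-demanded set by a labeling algorithm, and the maximally skewed set is a descending counterpart of their choice. Andersson, Andersson and Talman \cite{AAT} determined which choices lead to the minimum MCP. Direct combinatorial proofs that an ascending process stops at the minimum, in more general markets, are given by D\"utting, Henzinger and Weber \cite{DHW} and by Eickhoff et al.\ \cite{EMPRV}. The proof in \cite{DHW} has the two-part form described above. Kern, Manthey and Uetz \cite{KMU} give a short account of the link between the Hungarian method and VCG prices.

For descending prices, Mishra and Garg \cite{MG} approximate the maximum MCP. A general theory of auctions in both directions comes from discrete convex analysis \cite{MSY,MS}. In that setting, Fujishige, Murota and Shioura \cite{FMS} prove monotonicity properties of steepest ascent with real step lengths. We use none of this theory.

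The ingredients of our proof are classical. Selling shares along augmenting paths, and changing prices when no path exists, is the primal-dual method of Kuhn \cite{Kuhn} and of Ford and Fulkerson \cite{FF}, here with supplies $m$ and capacities $m+1$. Perturbing supplies and demands to remove degeneracy goes back to Dantzig \cite{Dantzig} and Orden \cite{Orden}. It is closely related to strongly feasible trees \cite{Cunningham} and to Balinski's signature method \cite{Balinski}, which takes quadratically many pivots. Looking at the goods on which one price vector exceeds another, as in Lemma~\ref{lem:max}, is also standard. The property that the shares certify there is a strict Hall condition of the kind used in \cite{MT} and \cite[Theorem~1]{SASS}. What we add is the observation that this perturbed method reproduces the auction of \cite{SASS} round for round, so that its bookkeeping proves the whole theorem. We have not seen this observation elsewhere.

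\section{Preliminaries and Problem Formulation}\label{sec:prelims}

\paragraph{Matching Market}
There are a set $\mathcal{M}$ of goods and a set $\mathcal{B}$ of unit-demand buyers, with $|\mathcal{M}|=|\mathcal{B}|=m\ge1$. As in \cite{SASS}, an unbalanced market is first padded with dummies. Buyer $i$ has a real valuation $v_{ij}\ge0$ for good $j$. At prices $\mathbf{P}\in\mathbb{R}^{\mathcal{M}}$ her utility for $j$ is $v_{ij}-P_j$. She may also opt out, so her \textbf{payoff} is
\[
U_i=\max\Big\{0,\ \max_{j\in\mathcal{M}}(v_{ij}-P_j)\Big\}.
\]
She \textbf{prefers} good $j$ if $v_{ij}-P_j=U_i$.

\paragraph{Bipartite Graphs}
The \textbf{preference graph} joins each buyer to the goods she prefers. For $T\subseteq\mathcal{M}$, let $N(T)$ be the set of buyers who prefer some good in $T$. The set $T$ is \textbf{constricted} if $|T|>|N(T)|$.

\begin{thm*}[Hall's marriage theorem \cite{Hall}]
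A bipartite graph with sides $\mathcal{M}$ and $\mathcal{B}$ of equal finite size has a perfect matching if and only if $|N(T)|\ge|T|$ for every $T\subseteq\mathcal{M}$.
\end{thm*}

A price vector is an \textbf{MCP} if its preference graph has a perfect matching. An MCP $\mathbf{P}$ is the \textbf{maximum MCP} if $\mathbf{P}\ge\mathbf{Q}$ in every coordinate for every MCP $\mathbf{Q}$. Our proof shows that it exists and is non-negative, so it does not matter whether negative prices are admitted.

\paragraph{Complexity of Algorithms}
As in \cite{SASS}, arithmetic operations and comparisons take unit time. An algorithm is \textbf{strongly polynomial} if its time and space are bounded by a polynomial in $m$ alone.

\section{Design of the Descending Price Algorithm}\label{sec:design}

This section recalls the auction of \cite{SASS} and records two elementary facts about it. All proofs are in Appendix~\ref{app:proofs}.

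\subsection{Initial Prices and Price Reduction}

The auction starts at $P_j=\max_i v_{ij}$, where every payoff is zero. A \textbf{round} on a constricted set $S$ lowers the price of every good in $S$ by\footnote{For $i\notin N(S)$, the payoff $U_i$ is the best of opting out and the goods outside $S$. The displayed formula in \cite[Lemma~1]{SASS} does not show the opt-out, but the text before it prescribes it. It is needed, for example, when $S=\mathcal{M}$.}
\begin{equation}\label{eq:delta}
\delta=\min_{i\in\mathcal{B}\setminus N(S),\ j\in S}\big\{U_i-(v_{ij}-P_j)\big\}.
\end{equation}

\begin{lem}\label{lem:round}
Let $S$ be constricted, and let $N(S)$ refer to the prices before the round on $S$. Then $\delta$ is well defined and positive, and after the round:
\begin{enumerate}
\item[(i)] each buyer in $N(S)$ still prefers the goods of $S$ that she preferred before;
\item[(ii)] each other buyer has the same payoff and still prefers all the goods that she preferred before;
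\item[(iii)] some buyer outside $N(S)$ prefers a good of $S$.
\end{enumerate}
\end{lem}

\subsection{Choice of Constricted Good Sets and a Linear Form of Skewness}

\begin{dfn}[\cite{SASS}]
The \textbf{skewness} of a non-empty set $T\subseteq\mathcal{M}$ is $f(T)=|T|-|N(T)|+1/|T|$. A set that maximizes $f$ is \textbf{maximally skewed}.
\end{dfn}

\begin{algorithm}[H]
\caption{The skewed-set aided descending price auction of \cite{SASS}}\label{alg:auction}
\begin{algorithmic}[1]
\State Set $P_j=\max_{i}v_{ij}$ for every good $j$.
\While{some set of goods is constricted}
\State Lower the prices on the maximally skewed set $S$ by the amount \eqref{eq:delta}.
\EndWhile
\State Return $\mathbf{P}$.
\end{algorithmic}
\end{algorithm}

In place of $f$ we work with the integer
\begin{equation}\label{eq:g}
g(T)=m|T|-(m+1)|N(T)|=(m+1)\big(|T|-|N(T)|\big)-|T|.
\end{equation}

\begin{lem}\label{lem:weight}
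The functions $f$ and $g$ rank the non-empty sets of goods in the same order. Such a set $T$ is constricted if and only if $g(T)>0$. Whatever the prices, the number $g(T)$ determines both $|T|$ and $|N(T)|$.
\end{lem}

\section{Price Attained, Convergence Rate, and Complexity}\label{sec:analysis}

We first define the invariant and show that it bounds the prices from below. We then show how to maintain it while the auction runs. The theorem follows by counting.

\subsection{Shares Certify the Maximum Market-Clearing Price}

Cut each good into $m$ identical \textbf{shares}. They are only an accounting device and have no effect on payoffs or preferences.

\begin{dfn}
A \textbf{share allocation} at prices $\mathbf{P}$ gives some of the $m^2$ shares to buyers so that
\begin{enumerate}
\item[(a)] each buyer holds only shares of goods that she prefers;
\item[(b)] each buyer holds at most $m+1$ shares, and exactly $m+1$ if her payoff is positive.
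\end{enumerate}
A buyer with $m+1$ shares is \textbf{full}. A share that nobody holds is \textbf{unsold}.
\end{dfn}

\begin{lem}\label{lem:max}
If there is a share allocation at $\mathbf{P}$, then $\mathbf{P}\ge\mathbf{Q}$ for every MCP $\mathbf{Q}$, and $\mathbf{P}\ge0$.
\end{lem}

\subsection{Every Round Sells a Share}\label{sec:search}

Take a share allocation with $z$ unsold shares. Each of the $m|T|$ shares of a set $T$ of goods is unsold or held by a buyer in $N(T)$. Hence $m|T|\le z+(m+1)|N(T)|$, that is,
\begin{equation}\label{eq:count}
g(T)\le z\qquad\text{for every }T\subseteq\mathcal{M}.
\end{equation}

When $z\ge1$ we try to sell another share by a breadth-first \textbf{search}. It starts from all goods that have an unsold share. From a good it moves to every buyer who prefers that good. From a buyer it moves to every good of which she holds a share. The search \textbf{succeeds} if it reaches a buyer who is not full, and \textbf{fails} otherwise.

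A successful search gives a simple path $j_1,i_1,\dots,j_k,i_k$ from a starting good to a buyer who is not full. A \textbf{sale} gives $i_1$ an unsold share of $j_1$, and for $1<r\le k$ passes one share of $j_r$ from $i_{r-1}$ to $i_r$. Every share that moves goes to a buyer who prefers its good. Buyer $i_k$ gains one share and all other totals stay the same. The result is therefore a share allocation with $z-1$ unsold shares.

A failed search finds the set that the auction needs, and the round on that set removes the obstruction.

\begin{lem}\label{lem:fail}
Suppose that a share allocation has $z\ge1$ unsold shares and the search fails. Let $S$ be the set of goods reached. Then $g(S)=z$, the set $S$ is constricted, and it is the unique maximally skewed set.
\end{lem}

\begin{lem}\label{lem:progress}
In the situation of Lemma~\ref{lem:fail}, perform the round on $S$. The same holdings form a share allocation at the new prices, and the next search succeeds.
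\end{lem}

\subsection{Correctness and Complexity of the Algorithm}

We can now run the auction by repeating the search, with a sale after each success and a round after each failure (Algorithm~\ref{alg:shares} in Appendix~\ref{app:alg}). Each of the $m^2$ shares costs at most two searches and one round.

\begin{thm}[Su, Abernethy, Schoenebeck and Subramanian \cite{SASS}]\label{thm:main}
For every non-negative real $m\times m$ valuation matrix, Algorithm~\ref{alg:auction} is well defined, stops after at most $m^2$ rounds, and returns the maximum MCP. It can be implemented in strongly polynomial time $O(m^4)$.
\end{thm}

\section{Conclusions and Future Work}

One share allocation identifies the maximally skewed set, measures the progress of the auction, and certifies its output. The argument recovers the $O(m^4)$ bound of \cite{SASS} and does not improve it. It would be interesting to know whether selling shares in batches gives an equally short proof of a cubic bound, and whether a similar count works for buyers who demand several goods.

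\appendix

\section{Appendix-Details of the Algorithm}\label{app:alg}

\begin{algorithm}[H]
\caption{Running the auction by selling shares}\label{alg:shares}
\begin{algorithmic}[1]
\State Set $P_j=\max_i v_{ij}$ for every good $j$, and leave all $m^2$ shares unsold.
\While{some share is unsold}
\State Run the search of Section~\ref{sec:search}.
\State If it succeeds, make a sale. Otherwise perform the round on the set of goods reached.
\EndWhile
\State Return $\mathbf{P}$.
\end{algorithmic}
\end{algorithm}

For example, let $m=3$ and $v_{ij}=i\cdot j$. The search fails when $5$, $2$ and $1$ shares are unsold, on the sets $\{1,2,3\}$, $\{2,3\}$ and $\{1,2,3\}$. The prices move from $(3,6,9)$ through $(2,5,8)$ and $(2,4,7)$ to the maximum MCP $(1,3,6)$.

\section{Appendix-Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:round}}
Since $|N(S)|<|S|\le m$, the minimum in \eqref{eq:delta} is over a non-empty set. Its terms are positive because $i$ does not prefer $j$. The round raises the utilities for goods in $S$ by $\delta$ and changes no others, which gives (i). A buyer outside $N(S)$ attains her payoff by opting out or at a good outside $S$. By the choice of $\delta$, no good of $S$ overtakes that payoff, which gives (ii). For a pair $(i,j)$ attaining the minimum, good $j$ now ties with $U_i$, which gives (iii). \qed

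\subsection{Proof of Lemma \ref{lem:weight}}
Use the second form in \eqref{eq:g} and $1\le|T|\le m$. Both $f$ and $g$ rank sets first by larger $|T|-|N(T)|$ and then by smaller $|T|$. Also, $g(T)>0$ exactly when $|T|-|N(T)|\ge1$. Finally, $|T|$ is the remainder of $-g(T)$ modulo $m+1$, and \eqref{eq:g} then gives $|N(T)|$. \qed

\subsection{Proof of Lemma \ref{lem:max}}
Let $X=\{j:Q_j>P_j\}$, and fix a perfect matching in the preference graph at $\mathbf{Q}$. If buyer $i$ is matched to $j\in X$, then
\[
v_{ij}-P_j>v_{ij}-Q_j\ge0,\qquad\text{and}\qquad
v_{ij}-Q_j\ge v_{ik}-Q_k\ge v_{ik}-P_k\quad\text{for all }k\notin X.
\]
So at $\mathbf{P}$ she has positive payoff and prefers only goods in $X$. She therefore holds $m+1$ shares of goods in $X$. There are $|X|$ such buyers, so $(m+1)|X|\le m|X|$, and $X$ is empty.

There are only $m^2$ shares, so some buyer $i$ is not full. Her payoff is zero, and hence $P_j\ge v_{ij}\ge0$ for all $j$. \qed

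\subsection{Proof of Lemma \ref{lem:fail}}
The count that gave \eqref{eq:count} is an equality exactly when
\begin{equation}\tag{$*$}
\text{all unsold shares are shares of $T$, and every buyer in $N(T)$ holds $m+1$ shares of $T$.}
\end{equation}
The set $S$ satisfies ($*$). Indeed, it contains the starting goods. Every buyer in $N(S)$ is reached, so she is full, and the goods of all her shares are reached too. Thus $g(S)=z>0$ is the largest value of $g$. By Lemma~\ref{lem:weight}, $S$ is constricted and maximally skewed.

Any maximally skewed set $T$ also has $g(T)=z$, so it satisfies ($*$). The search then starts in $T$ and cannot leave $T\cup N(T)$, so $S\subseteq T$. Lemma~\ref{lem:weight} gives $|T|=|S|$, so $T=S$. \qed

\subsection{Proof of Lemma \ref{lem:progress}}
Primes refer to the new prices. The buyers in $N(S)$ are full and hold only shares of $S$. By Lemma~\ref{lem:round}(i) they still satisfy (a) and (b), and by Lemma~\ref{lem:round}(ii) so do the other buyers.

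Every move of the failed search was between $S$ and $N(S)$, so it is still available by Lemma~\ref{lem:round}(i). Suppose that the next search also fails, with $S'$ as its set of goods. It reaches all of $S\cup N(S)$ and, by Lemma~\ref{lem:round}(iii), a further buyer. Hence $|N'(S')|>|N(S)|$. But Lemma~\ref{lem:fail} gives $g'(S')=z=g(S)$, so $|N'(S')|=|N(S)|$ by Lemma~\ref{lem:weight}. This is a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Run Algorithm~\ref{alg:shares}. All payoffs are zero at the start, so the empty holdings form a share allocation. Sales preserve this property, and by Lemma~\ref{lem:progress} so do rounds. By Lemma~\ref{lem:fail}, each round is exactly the one that Algorithm~\ref{alg:auction} performs at the current prices. By Lemma~\ref{lem:progress}, each round is followed by a sale. So the loop ends after $m^2$ sales and at most $m^2$ rounds.

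At that point $z=0$, so no set is constricted, by \eqref{eq:count} and Lemma~\ref{lem:weight}. Algorithm~\ref{alg:auction} therefore stops at the same prices. They form an MCP by Hall's theorem, and the maximum MCP by Lemma~\ref{lem:max}.

The loop runs at most $2m^2$ times. Each pass builds the preference graph, searches a graph with $2m$ vertices, and makes a sale or performs a round. This takes $O(m^2)$ time, so the total is $O(m^4)$ time and $O(m^2)$ space. Only additions, subtractions and comparisons are used, and all prices stay in $[0,\max_{i,j}v_{ij}]$. For rational valuations, all numbers therefore also have polynomial bit length. \qed

\end{document}
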